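# Beyond Ridge Regression: Pilot Samples, Risk Forecasts, and a Tower-Type Lower Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask two questions about $\ell_2$-regularized linear prediction in high dimensions: (1) how accurately can $n$ datapoints forecast the test error of a model trained on $N>n$ datapoints? and (2) can they tell which of two penalties will work better there? We fix the unnormalized penalty and take the worst case over a class of distributions with bounded features. We consider nonnegative convex losses of at most quadratic growth that are twice differentiable, with nonzero slope, at the zero prediction.

For every such loss that is not quadratic, the minimax error is at least $\exp(-C\log^*N)$ for large $N$, even when $N=1.01n$. Here $\log^*$ is the inverse of the tower function. Moreover, consistent forecasting is impossible at $N=n\log\log\cdots\log n$, for any fixed number of logarithms. This covers logistic regression, support vector machines and least absolute deviations. The same bound holds for the regret of choosing between a given penalty and an infinite one. On the same class, ridge regression can be forecast with error $\exp(-(\log N)^{1/3})$, so it is the only exception among these losses.

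## 1 Introduction

Tuning a regression method usually involves two sample sizes. We measure performance on a training fold, a subsampled sketch or a pilot study, and then fit on a larger dataset. For ridge regression in a random-effects model, Liu and Dobriban (2020) found that the passage between the two sizes is explicit. The penalty selected by $K$-fold cross-validation should be multiplied by $(K-1)/K$, whatever the signal and noise levels. They suggested that the idea extends beyond ridge regression. This raises a basic question: how much does a smaller sample reveal about a larger fit when no model for the data is assumed?

Related problems suggest an optimistic answer. The number of species in a future sample can be predicted up to sample sizes of order $n\log n$, and the normalized error is polynomially small when $N/n$ is fixed (Good and Toulmin, 1956; Orlitsky et al., 2016). The error of the best linear predictor can be estimated from too few datapoints to learn that predictor (Kong and Valiant, 2018).

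We show that regularized regression behaves very differently once the loss is not quadratic. Under the conditions on the loss stated in the abstract, and for a fixed penalty, we prove the minimax lower bound
$$\exp\big(-C\,[\,1+\log^*N-\log^*(N/n)\,]\big)$$
for large $N$ and $\sqrt N\le n\le N/t_0$, where $t_0>1$ is any constant. Thus, to forecast the effect of one percent more data to accuracy $\varepsilon$ in the worst case, the sample size must be a tower of exponentials of height at least of order $\log(1/\varepsilon)$.

Second, we show that this does not happen for ridge regression on the same class of distributions. Third, we extend the lower bound to the choice between a given penalty and an infinite one.

The main difficulty is that the usual construction, with independent rare features and matched moments, stops at $N\asymp n\log n$. We instead build a layered network inside the convex training problem. Each layer uses the nonlinearity of the loss to make a hidden bit exponentially harder to detect from the pilot sample. It reduces the effect of that bit on the larger fit only by a constant factor. About $\log^*N$ layers then hide the bit.

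Fitting parametric learning curves is a long-standing practice (Cortes et al., 1994; Viering and Loog, 2023). Among recent works, Zhu and Jiang (2027) determine when $K$-fold cross-validation inflates the lasso penalty under a Gaussian design. Liu and Schäfer (2026) extrapolate sketched ridge estimators in the sketch size. The preprint arXiv:2612.50236 studies the stability of extrapolating the population ridge bias in the penalty. We know of no earlier tower-type lower bound for estimating the risk of a convex method.

Several of our tools are borrowed. Moment-matching priors go back to Lepski et al. (1999); see also Raskhodnikova et al. (2009), Cai and Low (2011), and Wu and Yang (2019). Our amplification step uses Maiorana–McFarland sign patterns (McFarland, 1973), which Girish and Servedio (2025) also use for query lower bounds. It combines them with the polynomial method of Nisan and Szegedy (1994), in the form that Aaronson (2002) applied to the collision problem. Gaining one exponential per layer is reminiscent of Gowers (1997).

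Section 2 states the results on forecasting, and Section 3 treats the regularization parameter. Section 4 describes the hard distributions. All proofs are in the Appendix.

## 2 Risk forecasting

**Setup.** A datapoint is a pair $(x,y)$ with $x\in\mathbb R^p$, $\|x\|\le1$ and $y\in\{-1,1\}$. We write $z=yx$ and let $P$ be its distribution. Given $N$ iid datapoints, we fit
$$\hat\beta=\arg\min_\beta\ \sum_{i=1}^N\varphi(z_i^\top\beta)+\frac\rho2\|\beta\|^2,\qquad R_N(P)=\mathbb E\,\varphi(z^\top\hat\beta).$$
The expectation is over the training data and an independent test point $z$. The penalty $\rho>0$ is fixed. After rescaling the features, this is the usual regime in which $p\asymp N$ and the normalized penalty is constant. In this notation, the correction of Liu and Dobriban keeps $\rho$ unchanged.

We call $\varphi:\mathbb R\to[0,\infty)$ *admissible* if it is convex, $\varphi(u)\le C(1+u^2)$, and
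$$\varphi(u)=\varphi(0)+\varphi'(0)u+\tfrac12\varphi''(0)u^2+o(u^2)\quad\text{as }u\to0,\qquad\varphi'(0)\ne0 .$$
Examples are the logistic loss $\log(1+e^{-u})$, the hinge loss $(1-u)_+$, its square, and the absolute loss $|1-u|$. Ridge regression corresponds to $(1-u)^2$.

We work with a restricted class of distributions, which makes the lower bound stronger. Let $\mathcal P_N$ consist of the distributions on the unit ball of $\mathbb R^N$ with two properties:

1. $\|\mathbb E zz^\top\|\le(\log N)/N$.
2. The coordinates split into blocks, and the nonzero entries of $z$ lie in a single block almost surely. Each block is hit with probability at most $(\log N)^{13}/N$.

Let $\log^*x$ be the number of times the logarithm must be applied to $x$ to reach a value at most one.

**Theorem 1 (Non-quadratic losses).** *Let $\varphi$ be admissible and not a quadratic polynomial. Fix $\rho>0$ and $t_0>1$. There are constants $C$ and $N_0$, depending only on $(\varphi,\rho,t_0)$, with the following property. For $N\ge N_0$ and $\sqrt N\le n\le N/t_0$, every estimator $\hat R$ based on $n$ iid datapoints satisfies*
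$$\sup_{P\in\mathcal P_N}\ \mathbb P\big(|\hat R-R_N(P)|\ge\varepsilon_{N,n}\big)\ge\frac13,\qquad \varepsilon_{N,n}=e^{-C[1+\log^*N-\log^*(N/n)]}.$$

The estimator may be randomized and may have unlimited computing power. The theorem has the following consequences and limits.

1. **A fixed increase in sample size.** For $N=\lceil1.01n\rceil$, the error is at least $\exp(-C'\log^*n)$. Write $\log^{(j)}$ for the $j$-fold logarithm. For every fixed $j$, this error eventually exceeds $1/\log^{(j)}n$.

2. **The forecasting horizon.** If $n\log^{(j)}n\le N\le n^2$, then $\log^*N-\log^*(N/n)\le j+1$ for large $n$. The error therefore stays above a positive constant that depends on $j$. The analogue of the $n\log n$ law for species fails, and so does every iterated-logarithm version of it.

3. **Other test losses.** The proof uses only two properties of the loss on the test point: it is not an even function, and it satisfies the Lipschitz bound (2) below. Theorem 1 thus also applies when a logistic fit is evaluated by its squared error or ramp loss.

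4. **What is not claimed.** We do not prove a matching upper bound. For fixed $N/n$ the lower bound tends to zero, so it does not exclude consistency. It is a worst-case statement and says nothing about Gaussian designs. It also does not concern leave-one-out cross-validation, which uses all $N$ datapoints.

The quadratic loss has to be excluded, as the next result shows.

**Theorem 2 (Ridge regression).** *Let $\varphi$ be admissible and quadratic, and fix $\rho>0$. For large $N$ and $N/\log N\le n\le N$, there is an estimator based on $n$ iid datapoints such that*
$$\sup_{P\in\mathcal P_N}\mathbb E\,|\hat R-R_N(P)|\le\exp\big(-(\log N)^{1/3}\big).$$

This is a benchmark, and we have not optimized it. Its proof follows the standard method of polynomial approximation and unbiased estimation, as in Kong and Valiant (2018).

## 3 Choosing the regularization parameter

Comparing two penalties could be easier than forecasting either risk. We consider the simplest comparison. A rule sees $n$ datapoints and chooses between the penalty $\rho$ and an infinite penalty, which gives $\hat\beta=0$. Its *regret* is the risk of the chosen option at sample size $N$, minus $\min\{R_N(P),\varphi(0)\}$.

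**Theorem 3 (Comparing two penalties).** *Under the conditions of Theorem 1, and after enlarging $C$ and $N_0$, every rule has regret at least $\varepsilon_{N,n}$ with probability at least $1/3$ under some $P\in\mathcal P_N$.*

Taking $t_0=K/(K-1)$ covers every rule that sees only as much data as one training fold. We do not treat tuning over a continuum of penalties.

## 4 Hard distributions

Throughout this section, $\varphi$ is admissible and not quadratic. We use Poisson sampling and return to fixed sample sizes in Section A.5.

### 4.1 Designs, gadgets and units

**Designs.** A *design* is a finitely supported measure $\mu$ on the unit ball of some $\mathbb R^d$, with total mass at least $d$. Its training sample is a Poisson process with intensity $\mu$. Its pilot sample is a Poisson process with intensity $\mu/\tau$, where $\tau>1$. Its total test loss is
$$T(\mu)=\mathbb E\int\varphi(z^\top\hat\beta)\,d\mu(z).$$
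A *direct sum* places designs on disjoint sets of coordinates. The training problem then separates.

**Gadgets.** A *gadget* is a pair of priors $(\Pi_+,\Pi_-)$ on designs in a common space, together with $Q$ distinguished coordinates called *ports*. All its designs have the same mass $W$ and satisfy $\|\int zz^\top d\mu\|\le S$, where $S\ge1$. We record four more quantities.

- The *load* is $L=W/Q\ge1$.
- The *signal* $\delta\ne0$ is the difference, between $\Pi_+$ and $\Pi_-$, in the expected average of the port coefficients of $\hat\beta$.
- The number $V\ge1$ bounds the expected average of their squares under both priors.
- The *leak* is $\eta=\sqrt V\,d_H/|\delta|$, where $d_H$ is the Hellinger distance between the two marginal laws of the pilot sample.

We normalize $d_H$ so that $d_H^2\le\mathrm{TV}\le\sqrt2\,d_H$. A small leak means that the fit responds to the choice of prior much more than the pilot sample reveals it.

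**Cells.** Repetition turns a gadget into an accurately stored bit. First apply a uniformly random permutation to its port coordinates. This does not increase $d_H$, and it makes every port have signal $\delta$ and second moment at most $V$.

For $0<\epsilon\le1/2$, put $K=\lceil2V/(\epsilon\delta)^2\rceil$. Since $\delta^2\le4V$, we have $K\le4V/(\epsilon\delta)^2$. A *cell* of precision $\epsilon$ with bit $\theta\in\{-1,1\}$ is the direct sum of $K$ independent draws from $\Pi_\theta$ and $K$ independent draws from $\Pi_{-\theta}$.

Let $h_j$ have entries $1/(K\delta)$ at port $j$ of the first $K$ copies, entries $-1/(K\delta)$ at port $j$ of the others, and zeros elsewhere. The vectors $h_1,\dots,h_Q$ are orthogonal and have equal norms. Independence and the subadditivity of $d_H^2$ give
$$\|h_j\|\le\epsilon,\qquad\mathbb E\,h_j^\top\hat\beta=\theta,\qquad\operatorname{Var}(h_j^\top\hat\beta)\le\epsilon^2,\qquad\mathrm{TV}\le4\eta/\epsilon. \tag{1}$$
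Here TV is the distance between the pilot laws of the cell for $\theta=1$ and $\theta=-1$.

**Units.** Take a vector $a$ in the existing space with $\|a\|\le1/2$, and parameters $0<s\le1/(4\rho)$ and $0<\kappa\le1$. To attach a *unit* with input vector $a$, we add a new coordinate $e$. We put mass $\kappa$ at $a+\sqrt{\rho s}\,e$ and mass $1-\kappa$ at the origin.

Suppose the new point is sampled $B\sim\mathrm{Poi}(\kappa)$ times, and let $v=a^\top\beta$. Minimizing over the new coefficient replaces its terms in the objective by
$$\Phi_B(v)=\min_u\Big\{B\varphi(u)+\frac{(u-v)^2}{2s}\Big\}.$$
The minimizer $u_B(v)$ is the fitted value at the new point. The new coefficient is $D_B(v)/\sqrt{\rho s}$, where $D_B(v)=u_B(v)-v$. A unit therefore applies the function $D_B$ to its input. For the quadratic loss this function is affine, which is why the construction fails for ridge regression.

### 4.2 Three steps

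We start from a gadget with a small leak, even if the pilot is almost as large as the training sample.

**Lemma 4 (Seeds).**

*(a) For every $\tau>1$ and $\eta_0>0$, there is a gadget with $Q=1$ and $S=2$ whose leak is at most $\eta_0$, at $\tau$ and at all larger values.*

*(b) There is a fixed gadget with $Q=S=1$ whose leak is at most $C\tau^{-1/2}$ for all $\tau>1$.*

The central step makes the leak exponentially smaller.

**Lemma 5 (Amplification).** *There are positive constants $\epsilon_0,\delta_0,V_0,M_0$, depending only on $(\varphi,\rho)$, with the following property. Let $M\ge M_0$ be a power of four, and take a gadget with leak $\eta\le\epsilon_0/(4M^2)$. Let $K$ be the repetition number of its cell of precision $\epsilon_0$. Then there is a gadget with*
$$Q'=M^2Q,\quad L'\le5KL,\quad S'=S+1,\quad|\delta'|\ge\delta_0,\quad V'=V_0,\quad\eta'\le e^{-M^{1/5}}.$$

After one application, $K$ is bounded by a constant. Each further application thus multiplies the load by a constant, however large $M$ is.

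The last step converts a difference in coefficients into a difference in test loss.

**Lemma 6 (Read-out).** *Take a gadget with $|\delta|\ge\delta_0$ and $V=V_0$. There are two priors on designs of a common mass $W_*\le CS^4L^3Q$, with $\|\int zz^\top d\mu\|\le S+1$, such that*
$$|\mathbb E_+T(\mu)-\mathbb E_-T(\mu)|\ge\frac{W_*}{CS^2L^2}.$$
*Their pilot laws are within total variation distance $CS^2L\eta$. The constant $C$ depends only on $(\varphi,\rho)$.*

**Structure of the proof.** The seed in (a) uses the fact that the proximal maps of a non-quadratic loss cannot all be entire functions.

For amplification, we store $M$ symbols in $M^2$ cells. A Hadamard transform lets the next layer of units respond to how many distinct symbols there are. We choose the priors so that any $cM^{1/4}$ of the cells carry no information about which prior was used.

In the read-out, the new datapoints also change the test loss of all earlier layers. We cancel this effect by comparing two collections of units that exert the same mean force on those layers.

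## A Appendix

### A.1 Preliminaries

Convexity and quadratic growth imply
$$|\varphi(u)-\varphi(v)|\le C(1+|u|+|v|)\,|u-v|. \tag{2}$$
Comparison with $\beta=0$ shows that a fit on $k$ points has $\|\hat\beta\|^2\le2\varphi(0)k/\rho$. If $F$ is $\rho$-strongly convex and $g\in\partial F(\beta)$, then
$$\|\arg\min F-\beta\|\le\|g\|/\rho. \tag{3}$$

The map $u_B$ is the proximal map of $Bs\varphi$, so both $u_B$ and $D_B$ are 1-Lipschitz. The envelope $\Phi_B$ is differentiable, and
$$\Phi_B'=-D_B/s,\qquad|D_B(v)|\le|v|+\sqrt{2s\varphi(0)B},\qquad\partial_s\Phi_1=-\tfrac12(\Phi_1')^2. \tag{4}$$

We use Markov's inequality for polynomials. If $q$ has degree at most $k$, then $\max|q'|\le2k^2\max|q|/\Lambda$ on any interval of length $\Lambda$.

**Lemma 7.** *Suppose that $\varphi$ is not quadratic, and let $u^{(s)}$ be the proximal map of $s\varphi$. Then $u^{(s)}$ is not affine for any $s>0$. It extends to an entire function for at most one $s>0$.*

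*Proof.* The map $u^{(s)}$ is onto, and its inverse is $u\mapsto u+s\,\partial\varphi(u)$. If it is affine, then so is $\partial\varphi$, and $\varphi$ is quadratic.

Now suppose that $u^{(s)}$ and $u^{(s')}$ are entire, with $s\ne s'$. Define
$$G_1(v)=u^{(s)}(v)+\frac{s'}s\big(v-u^{(s)}(v)\big),$$
and define $G_2$ by exchanging $s$ and $s'$. For real $v$, write $v=u+s\xi$ with $\xi\in\partial\varphi(u)$. Then $G_1(v)=u+s'\xi$ and $G_2(G_1(v))=v$. This identity extends to $\mathbb C$. Thus $G_1$ is an injective entire function, and so it is affine. Then $u^{(s)}$ is affine, a contradiction. ∎

### A.2 Proof of Lemma 4

For (b), let $\Pi_\pm$ be concentrated on the design in $\mathbb R$ that puts unit mass at $\pm1$. The two fitted coefficients have opposite means. These means are nonzero because $\varphi'(0)\ne0$. The pilot is empty with probability at least $1-1/\tau$, so $d_H^2\le1/\tau$.

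We now prove (a). Increasing $\tau$ thins the pilot and cannot increase $d_H$, so it suffices to treat the given $\tau$.

**A Gaussian limit.** For $r\ge2$ and $m\in[0,1]$, let $\mu_m$ be the design in $\mathbb R^2$ with mass $(r\pm m\sqrt r)/2$ at $\pm e_1/\sqrt r$, and mass $\kappa\le1$ at $\zeta(e_1+e_2)$. The port is $e_2$, and we may take $S=2$.

Put $\rho_1=\rho+\varphi''(0)$ and $s=\zeta^2(1/\rho_1+1/\rho)$. By Lemma 7, we can choose $\zeta\in\{1/2,1/3\}$ so that $u^{(s)}$ is not entire.

Let $B_+,B_-,B$ be the three counts, and put $g_r=(B_+-B_-)/\sqrt r$. Applying (3) at $\beta=0$ gives
$$\|\hat\beta\|\le|\varphi'(0)|\,(|g_r|+B)/\rho.$$
We can therefore take $V$ independent of $r$, $m$ and $\kappa$.

As $r\to\infty$, $g_r$ converges in law to $g\sim\mathcal N(m,1)$, and $(B_++B_-)/r\to1$. Couple the variables so that these limits hold almost surely. Up to an additive constant, the objective converges pointwise to
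$$\varphi'(0)g\beta_1+\frac{\rho_1}2\beta_1^2+\frac\rho2\beta_2^2+B\varphi\big(\zeta(\beta_1+\beta_2)\big).$$
By convexity the minimizers converge. Solving the stationarity equations shows that the limiting port coefficient is
$$f_B(g)=\frac{\zeta}{\rho s}\,D_B\big(-\zeta\varphi'(0)g/\rho_1\big).$$
The second moment bound gives uniform integrability. Hence the mean port coefficient $\Lambda_r(m)$ converges to $\Lambda(m)=\mathbb Ef_B(m+Z)$, where $Z\sim\mathcal N(0,1)$.

**Large Hermite coefficients.** For a fixed integer $b\ge0$, let
$$c_{b,k}=\mathbb E[f_b(Z)\,\mathrm{He}_k(Z)]/\sqrt{k!},$$
where $\mathrm{He}_k$ is the Hermite polynomial. By (4), $|c_{b,k}|\le C(1+b)$.

Cauchy's estimate for the generating function, on the circle of radius $\sqrt k$, gives $|\mathrm{He}_k(z)|/\sqrt{k!}\le Ck^{1/4}e^{|z|\sqrt k}$ for $k\ge1$ and $z\in\mathbb C$. Geometric decay of $c_{1,k}$ would therefore make $f_1$ entire. It follows that $\tau^{k/4}|c_{1,k}|$ is unbounded.

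Define $H_k(\kappa)=\sum_b\kappa^bc_{b,k}/b!$. Truncating this series at degree $k$ changes it by at most $C/k!$ on $[0,1]$. Markov's inequality at $\kappa=0$ yields
$$|c_{1,k}|\le2k^2\Big(\max_{[0,1]}|H_k|+C/k!\Big).$$
We can thus choose $k\ge1$ and $\kappa$ so that $\tau^{k/2}|H_k(\kappa)|$ is as large as we wish. For this choice,
$$\Lambda^{(k)}(0)=e^{-\kappa}\sqrt{k!}\,H_k(\kappa).$$

**The priors.** For $0<\omega\le1/k$, let $\nu$ be the signed measure with mass $\omega^{-k}(-1)^{k-j}\binom kj$ at $j\omega$, for $j=0,\dots,k$. Write $\nu=\gamma(\nu_+-\nu_-)$, where $\gamma>0$ and $\nu_\pm$ are probability measures.

Under $\Pi_\pm$, take $m=0$ with probability $1/2$, and otherwise draw $m$ from $\nu_\pm$. The signal is $\delta=\int\Lambda_r\,d\nu/(2\gamma)$.

Let $\ell_m$ be the likelihood ratio of the pilot under $\mu_m$ with respect to $\mu_0$. For independent Poisson counts, a direct calculation gives $\mathbb E_0\ell_m\ell_{m'}=e^{mm'/\tau}$. Both mixture likelihood ratios are at least $1/2$, so
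$$d_H^2\le\frac1{4(2\gamma)^2}\iint e^{mm'/\tau}\,d\nu(m)\,d\nu(m').$$
As $\omega\to0$, the double integral tends to $k!/\tau^k$, while $\int\Lambda\,d\nu\to\Lambda^{(k)}(0)$. Choose $\omega$ small and then $r$ large. This gives
$$\eta\le\frac{e\sqrt V}{\tau^{k/2}|H_k(\kappa)|},$$
which can be made smaller than $\eta_0$. ∎

### A.3 Proof of Lemma 5

**A nonlinear unit.** Fix $s=1/(4\rho)$, so that $\sqrt{\rho s}=1/2$. The mean coefficient of a unit with input $v$ is $\psi(v)=2\,\mathbb ED_B(v)$, which is 2-Lipschitz. As $\kappa\to0$, we have $\psi/\kappa\to2D_1$ pointwise. By Lemma 7, we can fix $\kappa$ so that $\psi$ is not affine.

Let $X$ be a sum of a $\mathrm{Poi}(1)$ number of independent random signs. There are real numbers $A,A_0$ such that
$$\mathbb E\psi(A_0+AX)\ne\psi(A_0). \tag{5}$$
Otherwise, equality would hold for all $A,A_0$ and for every mollification of $\psi$. Differentiating twice at $A=0$ would show that each mollification is affine. Fix such $A,A_0$, and put $\Gamma=(A^2+A_0^2)^{1/2}$.

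**The construction.** Let $H$ be an $M\times M$ Hadamard matrix, so that its entries are $\pm1$ and $HH^\top=MI$. Let $\sigma$ be an integer in $[\sqrt M,M]$, whose prior we choose below.

Draw a uniformly random subset of $\{1,\dots,M\}$ of size $\sigma$. Draw symbols $\pi_1,\dots,\pi_M$ independently and uniformly from this subset, and draw independent random signs $g_1,\dots,g_M$.

Take the direct sum of $2M^2$ cells of precision $\epsilon_0$, independent given their bits. The first $M^2$ cells are indexed by $(i,i')$ and have bits
$$\theta_{ii'}=g_iH_{\pi_i,i'}.$$
The other $M^2$ cells are indexed by $(a,b)$ and have bit $+1$. Denote their vectors from (1) by $h_j^{ii'}$ and $\bar h_j^{ab}$, respectively.

For each $a,b\le M$ and $j\le Q$, attach a unit with input vector
$$\frac AM\sum_{i,i'}H_{bi}H_{ai'}\,h_j^{ii'}+A_0\bar h_j^{ab}.$$
These vectors are deterministic and mutually orthogonal, with norm at most $\Gamma\epsilon_0$. We require $\Gamma\epsilon_0\le1/2$ and $\epsilon_0\le1/2$.

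The coordinates of the new units are the new ports. Thus $Q'=M^2Q$ and $L'=4KL+1\le5KL$. The new points are orthogonal and each has mass at most one, so we may take $S'=S+1$.

**The fitted coefficients.** Fix $\sigma$. For an array indexed by the units, let $\|\cdot\|_{\rm av}$ be the root of its expected average square. Let $v^\circ$ be the array of inputs when the cells are fitted without the new units. Let $\hat v$ be the array of inputs in the actual fit.

Given the bits, (1) shows that $v^\circ_{abj}$ has variance at most $\Gamma^2\epsilon_0^2$ and mean
$$v^*_{abj}=A_0+Am_{ab},\qquad m_{ab}=\sum_{i:\pi_i=a}g_iH_{bi}.$$
Here $\mathbb Em_{ab}=0$ and $\mathbb Em_{ab}^2=1$. Hence $\|v^*\|_{\rm av}=\Gamma$ and $\|v^\circ-v^*\|_{\rm av}\le\Gamma\epsilon_0$.

Eliminate the new coordinates from the objective. At the fit without the new units, the resulting objective has a subgradient equal to the sum of the input vectors, weighted by $\Phi_B'(v^\circ)$. Orthogonality, (3) and (4) give
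$$\|\hat v-v^\circ\|_{\rm av}\le\frac{\Gamma^2\epsilon_0^2}{\rho}\,\|\Phi_B'(v^\circ)\|_{\rm av}\le C\epsilon_0^2 .$$

The port coefficients are $2D_B(\hat v)$. Their expected average square is therefore at most a constant $V_0\ge1$. Their expected average is within $C\epsilon_0$ of
$$F(w)=\mathbb E\psi(A_0+Am_{11}),\qquad w=M/\sigma .$$
These constants depend only on $(\varphi,\rho)$.

**Choosing the priors.** With probability $1-1/w$, the symbol $1$ is outside the random subset and $m_{11}=0$. Otherwise, $m_{11}$ is a sum of $\mathrm{Bin}(M,w/M)$ independent signs. Thus
$$|F(w)-\psi(A_0)|\le2|A|/\sqrt w,$$
while $F(1)\to\mathbb E\psi(A_0+AX)$ as $M\to\infty$. By (5), there are constants $\Delta>0$ and $w_1\ge1$ such that, for large $M$,
$$|F(1)-F(w)|\ge\Delta\qquad\text{whenever }w\ge w_1 .$$

The possible values of $w$ form a grid in $[1,\sqrt M]$ that contains both endpoints and has gaps at most one. Put $k=\lfloor c_1M^{1/4}\rfloor$, where $c_1$ is a small constant.

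Suppose that a polynomial $q$ of degree at most $k$ is within $\Delta/4$ of $F$ on the grid. It is then bounded on the grid by a constant $C_0$. On $[1,\sqrt M]$ we have
$$\max|q|\le C_0+\tfrac12\max|q'|,\qquad\max|q'|\le4c_1^2\max|q|,$$
where the second bound is Markov's inequality. For $c_1\le1/2$, these give $\max|q'|\le8c_1^2C_0$.

At a grid point $w\in[w_1,w_1+1]$, we obtain $|q(1)-q(w)|\le8c_1^2C_0w_1$. This is less than $\Delta/2$ for small $c_1$, a contradiction.

The distance from $F$ to these polynomials therefore exceeds $\Delta/4$. By linear programming duality, there is a signed measure on the grid, of total variation one, that annihilates them and gives $F$ an integral above $\Delta/4$. Double its positive and negative parts. This gives two priors on $w$ with equal moments up to order $k$, under which the means of $F$ differ by at least $\Delta/2$.

These priors define the new gadget. Choosing $\epsilon_0$ small gives $|\delta'|\ge\delta_0:=\Delta/4$.

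**The leak.** By (1), the two pilot laws of a cell are within total variation distance $M^{-2}$. We can therefore generate its pilot as follows. With probability $M^{-2}$, independently of its bit, the cell is *open* and its pilot law may depend on the bit. Otherwise, its pilot has a fixed law.

The pilots of the units and of the cells with bit $+1$ do not depend on the hidden variables. Hence the whole pilot can be simulated from the set of open cells among the first $M^2$, together with their bits.

If at most $k$ of these cells are open, their bits involve $r\le k$ of the symbols $\pi_i$. Write $(x)_d$ for the falling factorial. The probability that these symbols equal a given sequence with $d$ distinct values is
$$\frac{(\sigma)_d}{(M)_d}\,\sigma^{-r}=\frac{(w/M)^{r-d}}{(M)_d}\prod_{i=0}^{d-1}\Big(1-\frac{iw}M\Big).$$
This is a polynomial in $w$ of degree at most $k$, so it has the same mean under both priors. It follows that
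$$d_H^2\le\mathrm{TV}\le\mathbb P\big(\mathrm{Bin}(M^2,M^{-2})>k\big)\le\frac1{(k+1)!}\le2^{-k}.$$
Thus $\eta'\le\sqrt{V_0}\,2^{-k/2}/\delta_0\le e^{-M^{1/5}}$ when $M\ge M_0$. ∎

### A.4 Proof of Lemma 6

**Units with equal forces.** A unit of *type* $(A,s,\kappa)$ has input vector $Ah_j$ for some $j$. As functions of $v=h_j^\top\beta$, its mean force and the test loss of its nonzero point are
$$f(v)=A\,\mathbb E\Phi_B'(Av),\qquad\mathcal L(v)=\kappa\,\mathbb E\varphi(u_B(Av)).$$
We claim that the vectors $\big(f(1),f(-1),\mathcal L(1)-\mathcal L(-1)\big)$ span $\mathbb R^3$ as the type varies.

If they do not, divide by $\kappa$ and let $\kappa\to0$. This gives a nonzero vector $(a_1,a_2,a_3)$ such that
$$a_1\Phi_1'(A)+a_2\Phi_1'(-A)=-a_3\,\frac{\varphi(A)-\varphi(-A)}A \tag{6}$$
for all $A\ne0$ and $0<s\le1/(4\rho)$.

We have $\Phi_1\ge0$. Also $\Phi_1'(0)\ne0$, because zero does not minimize $\varphi$. Hence the monotone function $\Phi_1'$ is not constant, and so it is not even. The right side of (6) is even, which forces $a_1=a_2$. This common value is nonzero because $\varphi$ is not even.

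Integrating (6) now shows that $\Phi_1(A)-\Phi_1(-A)$ does not depend on $s$. By (4), $|\Phi_1'(A)|=|\Phi_1'(-A)|$. Monotonicity gives $|\Phi_1'|\ge|\Phi_1'(0)|$ on one half-line, and therefore on all of $\mathbb R$. Since $\Phi_1'$ is continuous, $\Phi_1$ is unbounded below. This contradiction proves the claim.

We can thus fix three types and real weights $w_1,w_2,w_3$ with
$$\sum_iw_if_i(1)=\sum_iw_if_i(-1)=0,\qquad\sum_iw_i\big[\mathcal L_i(1)-\mathcal L_i(-1)\big]=1. \tag{7}$$
Let $w_i^\sharp$ and $w_i^\flat$ be the positive and negative parts of $w_i$. By (7), the number
$$f_\theta=\sum_iw_i^\sharp f_i(\theta)=\sum_iw_i^\flat f_i(\theta)$$
is well defined for $\theta=\pm1$.

**The construction.** Put $I=\lceil C_2S^2L\rceil$, where $C_2$ is a large constant, and let $\epsilon=1/I$. The constants below do not depend on $C_2$. Take one cell of precision $\epsilon$ with bit $\theta$. Its mass satisfies $W_c\le CLQI^2$.

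In variant $\sharp$, attach $\lfloor Iw_i^\sharp\rfloor$ units of type $i$ to each $h_j$. Define variant $\flat$ in the same way. In either variant, the total mass is $W_*\le CLQI^2$, and it does not depend on $\theta$.

For large $C_2$, the input vectors have norm at most $1/2$. The units add at most $2\max\{CI\epsilon^2,1/4\}\le1$ to $\|\int zz^\top d\mu\|$. By (1), the pilot laws for $\theta=\pm1$ are within total variation distance $4I\eta$.

**A common reference fit.** Let $F_c$ be the training objective of the cell, and let $\beta^\circ$ be its minimizer. Define
$$\beta^\theta=\arg\min_\beta\Big\{F_c(\beta)+If_\theta\sum_jh_j^\top\beta\Big\},\qquad v_j=h_j^\top\beta^\theta .$$
This fit is the same in both variants. By (3), $\|\beta^\theta-\beta^\circ\|\le C\sqrt Q$. Together with (1), this gives $\|v-\theta\|_{\rm av}\le C\epsilon$, where the average is now over $j$.

Eliminate the coordinates of the units from the actual objective. At $\beta^\theta$, the resulting objective has the subgradient $\sum_j\xi_jh_j$, where
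$$\xi_j=\sum_{\text{units at }h_j}A\,\Phi_B'(Av_j)-If_\theta .$$
Replacing $v_j$ by $\theta$ changes $\xi_j$ by at most $CI|v_j-\theta|$. After this replacement, its mean is $O(1)$ and its variance is $O(I)$. Thus $\|\xi\|_{\rm av}\le C\sqrt I$.

Let $\hat\beta_c$ be the restriction of the actual fit to the cell. By (3),
$$\big(\mathbb E\|\hat\beta_c-\beta^\theta\|^2\big)^{1/2}\le C\epsilon\sqrt{IQ}. \tag{8}$$

**The test loss.** Both $\hat\beta_c$ and $\beta^\theta$ have expected squared norm at most $CW_c$. By (2), Cauchy–Schwarz and (8), their expected test losses on the cell differ by at most
$$CS\sqrt{W_c}\cdot\epsilon\sqrt{IQ}\le CSQ\sqrt{LI}.$$

Also, (8) gives $\|(h_j^\top\hat\beta_c-\theta)_j\|_{\rm av}\le C\epsilon$. By (2) and (4), the nonzero points of the units in variant $\sharp$ therefore contribute
$$QI\sum_iw_i^\sharp\mathcal L_i(\theta)+O(Q)$$
to the test loss. The same holds for $\flat$. The masses at the origin contribute an amount that does not depend on $\theta$.

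Write $T^\sharp_\theta$ and $T^\flat_\theta$ for the expected total test losses. The losses of the reference fit cancel in the following double difference, and (7) gives
$$(T^\sharp_1-T^\sharp_{-1})-(T^\flat_1-T^\flat_{-1})=QI+O\big(SQ\sqrt{LI}\big).$$
For large $C_2$, the right side is at least $QI/2$. One of the two variants thus has
$$|T_1-T_{-1}|\ge QI/4\ge W_*/(CLI).$$
Substituting the value of $I$ proves the lemma. ∎

### A.5 Proof of Theorem 1

**Stacking the layers.** Put $\tau=\sqrt{N/n}\ge\sqrt{t_0}$. Let $\tau_1$ be a large constant, and define
$$y_*=\tfrac1{25}\log\max\{\tau,\tau_1\},\qquad y_1=\log N,\qquad y_{i+1}=\log y_i .$$
Let $\ell\ge2$ be the first index, starting from two, with $y_\ell\le y_*$. We claim that
$$\ell\le C+\log^*N-\log^*(N/n). \tag{9}$$
For $\tau<\tau_1$, this follows from $\ell\le\log^*N$. For $\tau\ge\tau_1$, we have $y_i<\tau$ at $i=\log^*N-\log^*\tau+1$, and at most two more logarithms bring the value below $y_*$. Finally, $\log^*\tau\ge\log^*(N/n)-1$.

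For $1\le i<\ell$, let $M_i$ be the least power of four that is at least $y_i^6$. Then $M_i\ge M_0$ when $\tau_1$ and $N$ are large, and $M_i^2\le16e^{12y_{i+1}}$.

Choose a seed with leak at most
$$\frac{\epsilon_0}{64}\,e^{-12y_*}=\frac{\epsilon_0}{64}\max\{\tau,\tau_1\}^{-12/25}.$$
For $\tau\ge\tau_1$, use Lemma 4(b). Otherwise, use Lemma 4(a) at $\sqrt{t_0}$. Only two seeds occur, so their loads and repetition numbers are bounded by a constant.

Apply Lemma 5 with $M_{\ell-1},\dots,M_1$, in this order. The first application is allowed because $y_\ell\le y_*$. After the application with $M_{i+1}$, the leak is at most
$$e^{-y_{i+1}^{6/5}}\le\frac{\epsilon_0}{64}\,e^{-12y_{i+1}}\le\frac{\epsilon_0}{4M_i^2},$$
since $y_{i+1}>y_*$ is large. Each later application is therefore allowed as well. The final gadget satisfies
$$L\le C^\ell,\qquad S\le\ell+1,\qquad Q=\prod_{i<\ell}M_i^2\le(\log N)^{12+o(1)},\qquad\eta\le e^{-(\log N)^{6/5}}.$$

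Lemma 6 now gives two priors on designs of mass $W_*\le(\log N)^{13}$. Their expected test losses differ by at least $e^{-C\ell}W_*$, and their pilot laws are within total variation distance $N^{-2}$.

**Fixed sample sizes.** Under either prior, take the direct sum of $J=\lfloor N/W_*\rfloor$ independent designs. Add mass at the origin to make the total mass $N$, and divide by $N$ to obtain $P$. The dimension is at most $N$, and $\|\mathbb Ezz^\top\|\le(\ell+2)/N$. Thus $P\in\mathcal P_N$ for large $N$. To obtain labeled data, let $y$ be an independent random sign and set $x=yz$.

The combined Poisson pilots are within total variation distance $1/N$. Each has a $\mathrm{Poi}(\sqrt{nN})$ number of points, which exceeds $n$ with probability $1-o(1)$. Given this number, the points are iid from $P$. Hence the two marginal laws of $n$ iid datapoints are within total variation distance $o(1)$.

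In a training sample of size $N$, each design receives $\mathrm{Bin}(N,W_*/N)$ points. This law is within total variation distance $W_*^2/N$ of $\mathrm{Poi}(W_*)$. Given $k$ points, the total test loss of the design is at most $CW_*(1+k)$. By Cauchy–Schwarz, replacing the binomial counts by Poisson counts changes $R_N(P)$ by at most $N^{-1/2+o(1)}$.

The variables $T(\mu)$ of the $J$ designs are independent and bounded by $CW_*^2$. Chebyshev's inequality then gives numbers $r_\pm$ such that
$$|R_N(P)-r_\pm|\le N^{-1/3}$$
with probability $1-o(1)$ under the respective prior. Since $JW_*\ge N/2$, we have $|r_+-r_-|\ge e^{-C\ell}/2$.

Suppose that an estimator had error below $e^{-C\ell}/8$ with probability at least $2/3$ for every $P\in\mathcal P_N$. Comparing it with $(r_++r_-)/2$ would give a test between the priors whose two error probabilities sum to at most $2/3+o(1)$. The total variation bound forces this sum to be at least $1-o(1)$. This contradiction and (9) prove the theorem. ∎

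### A.6 Proof of Theorem 2

After rescaling, we may take $\varphi(u)=(1-u)^2$ and $\hat\beta=(G+\rho'I)^{-1}b$. Here $G=\sum_iz_iz_i^\top$, $b=\sum_iz_i$, and $\rho'>0$ is fixed. We have $\|\hat\beta\|^2\le N/\rho'$, and so $R_N(P)\le C\log N$.

**Approximation.** Put $\Lambda=20\log N$ and $k=\lceil(\log N)^{0.9}\rceil$. With $T_k$ the Chebyshev polynomial, define
$$r(x)=\frac{T_k(1-2x/\Lambda)}{T_k(1+2\rho'/\Lambda)},\qquad q(x)=\frac{1-r(x)}{x+\rho'},\qquad\tilde\beta=q(G)b .$$
Then $q$ is a polynomial of degree $k-1$, and $\hat\beta-\tilde\beta=r(G)\hat\beta$. Since $q$ is bounded by $2/\rho'$ on $[0,1]$, the absolute values of its coefficients sum to at most $C^k$.

On $[0,\Lambda]$ we have $|r|\le2e^{-k\sqrt{\rho'/\Lambda}}$. For $x>\Lambda$ we have $|r(x)|\le(4x/\Lambda)^k$.

The matrix Chernoff inequality (Tropp, 2012, Theorem 1.1) applies to a sum of independent positive semidefinite $p\times p$ matrices of norm at most one. If the mean of the sum has norm at most $m$, then its norm exceeds $x\ge m$ with probability at most $p(em/x)^x$. With $m=\log N$, this gives $\mathbb P(\|G\|\ge x)\le Ne^{-x}$ for $x\ge\Lambda$. Therefore
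$$\mathbb E\big(z^\top(\hat\beta-\tilde\beta)\big)^2\le C\log N\cdot\mathbb E\|r(G)\|^2\le e^{-c(\log N)^{0.4}}.$$
The risks of $\hat\beta$ and $\tilde\beta$ thus differ by at most $e^{-c'(\log N)^{0.4}}$.

**Estimation.** Expand $(1-z_0^\top\tilde\beta)^2$ into products of inner products, and group the terms by which training indices coincide. The risk of $\tilde\beta$ becomes
$$1+\sum_{j=1}^{2k}(N)_j\,\mathbb Eg_j(z_0,\dots,z_j).$$
The functions $g_j$ are known and satisfy $|g_j|\le(Ck)^{2k}$. They vanish unless all their arguments are nonzero and lie in one block.

Estimate $\mathbb Eg_j$ by the average of $g_j$ over ordered tuples of distinct pilot points. The fraction of pairs of tuples that share exactly $i\ge1$ points is at most $((j+1)^2/n)^i$. Put $W=(\log N)^{13}$. The $2j+2-i$ points of such a pair lie in one block with probability at most $(W/N)^{2j+1-i}$.

The variance of the $j$-th term is therefore at most
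$$\frac{(Ck)^{4k}}N\sum_{i=1}^{j+1}(j+1)^{2i}(N/n)^iW^{2j+1-i}=N^{-1+o(1)}.$$
Summing the standard deviations over $j\le2k$ and adding the approximation error completes the proof. ∎

### A.7 Proof of Theorem 3

We use two known designs in $\mathbb R$. Let $\mu_\downarrow$ put unit mass at $1$. Whenever its sample is nonempty, $\hat\beta\ne0$ and $\varphi(\hat\beta)<\varphi(0)$. Thus $T(\mu_\downarrow)<\varphi(0)$.

Let $\mu_\uparrow$ put unit mass at each of $\pm1$ and $\pm1/2$. By convexity, its test loss is always at least $4\varphi(0)$. The inequality is strict if $\varphi$ is not affine on $[-|\hat\beta|,|\hat\beta|]$.

Consider a sample that consists only of the point $1/2$, repeated many times. As the number of repetitions grows, $\hat\beta/2$ approaches the minimizer of $\varphi$ nearest to zero, or diverges if there is none. In both cases the inequality eventually becomes strict. Such samples have positive probability, so $T(\mu_\uparrow)>4\varphi(0)$.

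The final designs of Section A.5 satisfy $T(\mu)\le C\ell W_*$. Use them for a fraction $c/\ell$ of the total mass, where $c$ is a small constant. Fill the rest with copies of $\mu_\uparrow$ and $\mu_\downarrow$, and with mass at the origin. Choose the numbers of copies so that
$$(r_++r_-)/2=\varphi(0)+O(1/N).$$
The added designs are the same under both priors, so the pilot laws remain within total variation distance $o(1)$.

With probability $1-o(1)$, the risk $R_N(P)$ now exceeds $\varphi(0)$ by at least $e^{-C\ell}$ under one prior. It falls below $\varphi(0)$ by at least $e^{-C\ell}$ under the other. Under one of the two priors, any rule makes the wrong choice with probability at least $1/2-o(1)$. Together with (9), this proves the theorem. ∎
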